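\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\pre}{\mathit{pre}}
\newcommand{\add}{\mathit{add}}
\newcommand{\del}{\mathit{del}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\nonedge}{\mathit{nonedge}}

\title{A Short Hardness Proof for Synthesising Actions with a Given Number of Parameters from State Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a state trace names its actions but omits their arguments, a learner has to find an action schema together with the objects it was applied to. Balyo et al.\ (KR 2024) proved that this task is graph isomorphism hard when the number of parameters is given as part of the input. They left NP-hardness open.

In this paper, we give a shorter proof of their theorem. It uses one transition that creates a graph, which fixes the add effects, and one transition that changes nothing, which tests whether these effects fit into a second graph. The same argument shows that, in their model, deciding whether a suitable action exists is NP-complete, already for two transitions over a single binary predicate.
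\end{abstract}

\section{Introduction}

A domain-independent planner needs a symbolic description of the actions it may use. Such descriptions are laborious to write, and domain model acquisition tries to derive them from observed behaviour. Most methods expect each observation to say which objects the action was applied to, although real logs often record no more than the name of the action.

Balyo et al.~\cite{balyo} studied acquisition from logs of this kind. Their main theorem says that, given a set of transitions and a number $k$, finding an action with $k$ parameters that explains the transitions is at least as hard as graph isomorphism. Their reduction lets each of two transitions create one of the input graphs. The proof first removes isolated vertices. It then reads a third graph off the add effects and shows this graph to be isomorphic to each input, which takes a counting argument and a comparison of edges in both directions for each of the two.

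In this paper, we replace the two comparisons by a single inclusion. We record non-edges as well as edges, and we let the second transition leave its state unchanged. Such a transition asks only that the add effects be true already. The resulting proof (Theorem~\ref{thm:gi}) counts once, needs no third graph and no treatment of isolated vertices, and relies on no earlier result.

Since an inclusion also makes sense for graphs of different sizes, the same argument covers the clique problem. It follows that the decision version of the task, with $k$ part of the input, is NP-complete (Theorem~\ref{thm:np}). This answers the question left open in the conclusion of~\cite{balyo}.

\section{Preliminaries}

We work in the STRIPS setting of~\cite{balyo}. A \emph{fact} is a predicate applied to objects from a finite non-empty set $\mathit{Obj}$, and a \emph{state} is a set of facts. A \emph{lifted action} has a list of distinct variables, its \emph{parameters}, and three sets $\pre$, $\add$ and $\del$ of atoms over them. These are its preconditions, add effects and delete effects. A \emph{substitution} maps the parameters to objects, not necessarily injectively. For a set of atoms $A$ and a map $\sigma$, we write $A\sigma$ for the set obtained by applying $\sigma$ to all arguments.

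Objects, parameters and predicate arguments may carry types from a hierarchy with a most general type $\top$, and atoms and substitutions have to respect them. Our reductions use only $\top$.

Graphs are finite, simple and undirected, and $V(G)$ is the vertex set of $G$. A problem is \emph{graph isomorphism hard} if deciding whether two graphs are isomorphic reduces to it in polynomial time.

\section{Related Work}

The relevant literature falls into three groups.

The first group learns lifted actions from fully observed states. SAM~\cite{sam} is given the action arguments, and its basic version assumes that substitutions are injective. Balyo et al.~\cite{balyo} dispense with the arguments and recover them by SAT solving. Reiter, Gebler and Geffner~\cite{dias} address the same task by gradient descent and refer to~\cite{balyo} for its hardness. The proof in~\cite{balyo} is the only one we know of, and it is the closest work to ours. We take two ideas from it: a graph can be stored in the add effects, and $k$ parameters that cover $k$ objects must be bound bijectively.

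The second group concerns the generalisation of given actions. Su\'arez-Hern\'andez et al.~\cite{oaru} show, by a reduction from 3-SAT, that \emph{action unification} is NP-hard. That is an optimisation problem in which two actions are merged while as many preconditions as possible are kept. The task studied here has no such objective, and its preconditions can always be left empty.

The third group comes from database theory. Chandra and Merlin~\cite{cm} read a relational structure as a conjunction of atoms, whose satisfying substitutions are the homomorphisms out of that structure. In planning, this view has been applied to preconditions~\cite{correa}. We apply it to add effects. Listing non-edges so that homomorphisms become embeddings is likewise a standard device, known in model theory as the diagram of a structure. Our contribution is to combine these ideas by means of a transition that changes nothing.

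\section{Domain Model Acquisition}

Actions with different names are learned independently, so we fix one action label $l$.

\subsection{Task}

A trace $S_0,l,S_1,\dots,l,S_n$ splits into \emph{transitions} $(S_b,l,S_a)$, each with a before-state $S_b$ and an after-state $S_a$. A lifted action \emph{explains} such a transition under a substitution $\sigma$ if
\[
\pre\,\sigma\subseteq S_b
\qquad\text{and}\qquad
S_a=(S_b\setminus\del\,\sigma)\cup\add\,\sigma .
\]
In particular,
\begin{equation}\label{eq:add}
S_a\setminus S_b\;\subseteq\;\add\,\sigma\;\subseteq\;S_a .
\end{equation}

An instance of \emph{action synthesis} consists of the types, predicates and objects, a set of transitions, and a number $k$. A \emph{solution} consists of
\begin{itemize}
\item a lifted action with $k$ parameters, and
\item for every transition, a substitution under which the action explains it.
\end{itemize}
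The task is to find a solution or report that there is none. Our reductions establish hardness already for deciding whether a solution exists.

\subsection{Complexity}

We begin with the upper bound from~\cite{balyo}, adding a bound on the size of the witness. The hardness proofs do not depend on it.

\begin{theorem}[Balyo et al.]\label{thm:member}
Deciding whether an instance of action synthesis has a solution is in NP.
\end{theorem}

\begin{proof}
A solution can be checked in time polynomial in its size and that of the input, so it suffices to shrink it. For each transition, with substitution $\sigma$, mark one add effect producing each fact of $\add\,\sigma\subseteq S_a$ and one delete effect producing each fact of $S_b\setminus S_a$. Drop all preconditions and all unmarked effects. Every set $\add\,\sigma$ is unchanged, and every set $\del\,\sigma$ can only shrink and still contains $S_b\setminus S_a$. Hence all transitions are still explained. At most one effect remains per occurrence of a fact in the input. Parameters occurring in no remaining effect need not be written down, as they can take the type $\top$ and any object.
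\end{proof}

We now come to the main theorem of~\cite{balyo} and its new proof.

\begin{theorem}[Balyo et al.]\label{thm:gi}
Action synthesis, with $k$ part of the input, is graph isomorphism hard.
\end{theorem}

\begin{proof}
Let $G$ and $H$ be disjoint graphs with $k\ge 2$ vertices each (other inputs are decided by counting vertices). The objects are their vertices. Let the state $[G]$ contain, for every ordered pair of distinct vertices $u,v$ of $G$, the fact $\edge(u,v)$ if they are adjacent and $\nonedge(u,v)$ otherwise. Define $[H]$ likewise. A map $f$ on $V(G)$ satisfies $[G]f\subseteq[H]$ exactly when it sends distinct vertices to distinct vertices of $H$ and preserves adjacency and non-adjacency, that is, exactly when it is an isomorphism. We show that such an $f$ exists if and only if some action with $k$ parameters explains both
\[
R_1=(\emptyset,\,l,\,[G])
\qquad\text{and}\qquad
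R_2=([H],\,l,\,[H]).
\]

``$\Rightarrow$'' Use the vertices of $G$ as parameter names, and put $\add=[G]$ and $\pre=\del=\emptyset$. This action explains $R_1$ under the identity and $R_2$ under $f$.

``$\Leftarrow$'' Let an action explain $R_1$ under $\sigma_1$ and $R_2$ under $\sigma_2$. By~\eqref{eq:add}, $\add\,\sigma_1=[G]$ and $\add\,\sigma_2\subseteq[H]$. All $k$ vertices of $G$ occur in $[G]$, so $\sigma_1$ is a bijection from the $k$ parameters to $V(G)$. Then $f=\sigma_2\circ\sigma_1^{-1}$ satisfies $[G]f=\add\,\sigma_2\subseteq[H]$.
\end{proof}

The two directions above use nothing about $[H]$, so any other state can take its place. This gives a stronger result.

\begin{theorem}\label{thm:np}
Deciding whether an instance of action synthesis has a solution, with $k$ part of the input, is NP-complete. It is NP-hard already for two transitions over a single binary predicate.
\end{theorem}

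\begin{proof}
Membership is Theorem~\ref{thm:member}. Given a graph $H$ and a number $k$ with $2\le k\le|V(H)|$, it is NP-complete to decide whether $H$ has $k$ pairwise adjacent vertices~\cite{karp}. In the construction above, let $G$ be the complete graph on $k$ new vertices and replace $[H]$ by the set $B$ of its $\edge$ facts. No $\nonedge$ fact remains. The instance has a solution if and only if $[G]f\subseteq B$ for some $f$, which says that $H$ has $k$ pairwise adjacent vertices.
\end{proof}

\begin{example}
Let $G$ be a triangle and $H$ a cycle of length four. With $k=3$, the transition $R_1$ forces the action to add a triangle, which does not fit into $H$, so there is no solution. With $k=12$, the action can have six independent add effects $\edge(x_i,y_i)$. They produce the six facts of $[G]$ in $R_1$, and in $R_2$ they can all be placed on one edge of $H$. The bound on the parameters is thus what ties the add effects together into a copy of $G$.
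\end{example}

\section{Limitations and Variants of the Reduction}

Here we examine which features of the task the two reductions depend on. In both, $B$ denotes the state of $R_2$.

\subsubsection*{A single trace}
The instances of~\cite{balyo} consist of one trace, and ours can be put in that form too. Replace $R_1$ by $(B,l,B\cup[G])$, so that $R_2$ and $R_1$ form the trace $B,\,l,\,B,\,l,\,B\cup[G]$. The direction ``$\Rightarrow$'' is unchanged. For ``$\Leftarrow$'', the sets $B$ and $[G]$ are disjoint, so~\eqref{eq:add} gives $[G]\subseteq\add\,\sigma_1$. As before, $\sigma_1$ is a bijection onto $V(G)$, and $[G]f\subseteq\add\,\sigma_2\subseteq B$. Both hardness results therefore hold for one trace of two steps.

\subsubsection*{Injective substitutions}
The substitutions constructed in ``$\Rightarrow$'' are injective, and ``$\Leftarrow$'' applies to all substitutions. Both hardness results therefore persist if substitutions are required to be injective, as in the basic version of SAM~\cite{sam} and in~\cite{dias}.

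\subsubsection*{Adding facts that already hold}
In $R_2$ the action adds facts that are already true, as the definition in~\cite{balyo} permits. Theorem~\ref{thm:gi} also holds if this is forbidden. Replace $R_2$ by $(\emptyset,l,[H])$, which brings the construction close to the original one. An isomorphism $f$ satisfies $[G]f=[H]$, which gives ``$\Rightarrow$'', and ``$\Leftarrow$'' is unchanged. Our proof of Theorem~\ref{thm:np} does use such additions, and we make no claim of NP-hardness for models that exclude them.

\subsubsection*{Few parameters}
As in~\cite{balyo}, the number $k$ grows with the input. The reductions say nothing about a fixed $k$, and they do not conflict with the short running times reported there on benchmarks whose actions have few parameters.

\section{Conclusion}

We have given a short proof that action synthesis with a given number of parameters is graph isomorphism hard. One transition fixes the add effects, and a second, which changes nothing, checks that they occur in a given state. Applied to a complete graph, the same proof shows that the decision problem is NP-hard, and hence NP-complete. Its complexity for a fixed number of parameters and an unbounded set of predicates is a natural next question.

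\end{document}
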